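# The Sample Cost of Rank Stabilization: Sharp Bounds for LoRA under One-Pass SGD on a Linear Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-stabilized LoRA (rsLoRA) multiplies a rank-$r$ adapter by $\gamma_r\propto r^{-1/2}$, which keeps the size of its updates independent of the rank at a fixed learning rate. We ask how much this choice matters once the learning rate is tuned. We study one-pass SGD without weight decay on a linear layer of width $d$, with Gaussian inputs, a rank-one target update of unit norm, and label noise of variance $\sigma^2$. Suppose that $d^c\le r\le d^{1-c}$, $1/d\le\gamma_r\le d^{-c}$ and $\gamma_r^4r^3\le d^{1-c}$ for a fixed $c>0$. We prove that the number of examples needed to reach a fixed squared error $\varepsilon\in(0,1)$ is
$$
(1+o(1))\,\frac{\sigma^2d\,\log^2\!\big(d/(\gamma_r r)\big)}{2\,\operatorname{arsinh}\!\big(2\varepsilon/(\gamma_r^2r)\big)} .
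$$
The lower bound holds for every adaptive schedule $\eta_n$ with $\gamma_r\eta_n\le d^{-1+c'}$, for a small $c'>0$, as long as the adapter factors have not blown up. A two-stage schedule attains it. The exponent $1/2$ is therefore a critical point for this task. Conventional LoRA needs $\Theta(d\log d)$ examples, rsLoRA needs $\Theta(d\log^2d)$, and each smaller exponent in the above range loses a further power of $r$.

## 1 Introduction

Large language models are commonly fine-tuned with Low-Rank Adapters (LoRA) (Hu et al., 2022), which add a trainable product $\gamma_rBA$ of rank at most $r$ to a frozen weight matrix. The original method sets $\gamma_r=\alpha/r$. Kalajdzievski (2023) showed that, at a fixed learning rate, this choice makes the updates vanish as $r$ grows, and that only $\gamma_r=\Theta(r^{-1/2})$ avoids both collapse and instability. The resulting method is called rsLoRA.

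That result concerns the size of the updates. Its author points out that it leaves open the quality of what is learned. Moreover, an update that is too large or too small can be resized through the learning rate. It is natural to ask whether the exponent $1/2$ retains any meaning when the learning rate is free, and how much can be gained by departing from it.

In this paper we answer both questions, including the leading constant, for one-pass SGD on a noisy linear task with a rank-one target. The rank grows as a power of the width, and we optimize over all schedules that respect a cap on the step size, up to the time of any blow-up. The two ways of departing from $r^{-1/2}$ turn out to be very different. The collapse caused by $\gamma_r=\alpha/r$ can be repaired by a larger learning rate. A scaling factor polynomially larger than $r^{-1/2}$, within the range that we treat, costs polynomially more data under every such schedule. The rsLoRA factor lies on the boundary, where it needs a factor of order $\log d$ more data than conventional LoRA.

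## 2 Background and Relevant Works

We first review work on the scaling factor, and then the analyses of learning trajectories that are closest to ours.

### 2.1 Low-Rank Adapters and Their Scaling

An adapted linear layer computes $(W_{\rm pre}+\gamma_rBA)x$, where $B\in\mathbb R^{d\times r}$ starts at zero and $A\in\mathbb R^{r\times d}$ starts with iid centered entries. Following the approach of Yang & Hu (2021), Kalajdzievski (2023) fixes the width, the learning rate and the number of SGD steps, and lets $r\to\infty$. The expected adapter then has size $\Theta(\gamma_r^2r)$.

Hayou et al. (2024) derive learning rates for large width at fixed rank. Chen et al. (2026) let the width and rank grow together, for a fixed number of SignSGD steps. These analyses also measure the size of the updates. Whether $\gamma_r$ matters after tuning remains debated. Lee et al. (2026) fix it and tune only the learning rate. Zhang et al. (2026) argue, from AdamW experiments and the curvature at initialization, that it has a separate role and should be a large multiple of $r^{-1/2}$. Our theorem follows the entire training run and proves a separation between scaling factors after tuning.

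### 2.2 Sample Complexity of Learning Trajectories

One-pass SGD typically needs about $d\log d$ examples to leave a saddle at which it has a random overlap with the target (Ben Arous et al., 2021). Arnaboldi et al. (2023) compute the prefactor for phase retrieval from limiting differential equations. They optimize a constant learning rate and find that overparameterization helps by only a constant factor. Dayi & Chen (2024) and Nwemadji et al. (2026) study online fine-tuning with rank-one adapters. These works keep the trained directions on a sphere. In our setting the norms are free, and the cost comes from the growth of polynomially many unused adapter directions.

A second line of work shows that a sufficiently small initialization lets overparameterized gradient descent recover a low-rank matrix (Li et al., 2018; Stöger & Soltanolkotabi, 2021; Jiang et al., 2022). We borrow its division of the factors into signal and remainder. Those guarantees are sufficient conditions for full-batch training. We obtain the exact first-order cost of each scale for online training, with a lower bound over schedules.

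Two other ingredients have precedents. That SGD noise tends to balance the two factors is known (Ziyin et al., 2024). Tracking a resolvent trace through rank-one updates is the barrier technique of Batson et al. (2012).

## 3 The Sample Cost of a Scaling Factor

Fix $\sigma>0$ and unit vectors $u,v\in\mathbb R^d$. The examples are
$$
y_n=(W_{\rm pre}+uv^T)x_n+\sigma\xi_n ,
$$
where all $x_n,\xi_n$ are independent $\mathcal N(0,I_d)$ vectors. We take $B_0=0$ and let $A_0$ have iid $\mathcal N(0,1/d)$ entries. Step $n$ applies SGD with learning rate $\eta_n$ to both factors, on the loss $\frac12|y_n-(W_{\rm pre}+\gamma_rBA)x_n|^2$. The error is
$$
\mathcal E_n=\|\gamma_rB_nA_n-uv^T\|_F^2 .
$$
It is twice the excess population loss, and $\mathcal E_0=1$.

We let $d\to\infty$ and assume that, for a fixed $c\in(0,1/2)$,
$$
d^c\le r\le d^{1-c},\qquad d^{-1/c}\le\gamma_r\le d^{-c},\qquad \gamma_r^4r^3\le d^{1-c}.\tag{1}
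$$
The last condition follows from the first when $\gamma_r\le r^{-1/2}$, and from the second when $r\le d^{1/3}$.

**Definition 3.1.** Let $K=d^{c_0c}$, where $c_0>0$ is a sufficiently small absolute constant.

1. A schedule is **admissible** if $0\le\gamma_r\eta_n\le K/d$ and $\eta_n$ is chosen before example $n$ is drawn. It may depend on the whole past and on the target.
2. A run has **diverged** by step $n$ if $\gamma_r\max(\|A_k\|^2,\|B_k\|^2)>K$ for some $k\le n$, where $\|\cdot\|$ is the operator norm.

For comparison, SGD on the unfactored matrix is mean-square unstable at step sizes above $2/(d+2)$. A balanced factorization of the target has $\gamma_r\|A\|^2=\gamma_r\|B\|^2=1$.

Put $\bar\gamma=\max(\gamma_r,1/d)$ and
$$
N(\varepsilon)=\frac{\sigma^2d\,\log^2\!\big(d/(\bar\gamma r)\big)}{2\,\operatorname{arsinh}\!\big(2\varepsilon/(\bar\gamma^2r)\big)}.\tag{2}
$$

**Theorem 3.2.** *Assume (1), and fix $\varepsilon,\delta\in(0,1)$.*

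*(a) For every admissible schedule, with probability $1-o(1)$, we have $\mathcal E_n>\varepsilon$ at every step $n\le(1-\delta)N(\varepsilon)$ by which the run has not diverged. The $o(1)$ is uniform over schedules.*

*(b) If $\gamma_r\ge1/d$, there are a deterministic $n\le(1+\delta)N(\varepsilon)$ and a deterministic admissible schedule with two constant stages such that, with probability $1-o(1)$, the run has not diverged by step $n$ and $\mathcal E_n\le\varepsilon$.*

The proof is in Appendix A. The formula can be understood through two clocks,
$$
t=\sum_k\gamma_r\eta_k\qquad\text{and}\qquad V\approx\sigma^2d\sum_k(\gamma_r\eta_k)^2 .
$$
The squared overlap of the scaled factors with the target starts at $\gamma_rr/d$ and grows like $e^{2t}$. Learning therefore takes $t\approx\frac12\log(d/(\gamma_rr))$. Meanwhile label noise accumulates in all $r$ directions of the adapter and contributes error $\frac12\gamma_r^2r\sinh 2V$. Keeping this below $\varepsilon$ bounds $V$. Cauchy–Schwarz then gives $n\ge\sigma^2d\,t^2/V$, which is (2) when $\gamma_r\ge 1/d$. The quantity $\gamma_r^2r$, which rsLoRA holds constant, is thus also the rate at which the adapter absorbs noise.

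A schedule might try to beat this calculation in two ways. First, it could use noise to enlarge the initial overlap. This cannot improve the leading term when $\gamma_r\ge1/d$, and it is the reason for the cutoff in $\bar\gamma$. Second, it could learn quickly with large steps and then anneal the noise away. We show that noise spread over many directions cannot be removed in the available time.

## 4 Results for Specific Scaling Factors

Substituting a power law into (2) gives three regimes.

**Corollary 4.1.** *Let $r=\lfloor d^\beta\rfloor$ and $\gamma_r=\alpha r^{-\theta}$, with fixed $\alpha>0$, $0<\beta<1$, $0<\theta<1/\beta$ and $\beta(3-4\theta)<1$. Then both parts of Theorem 3.2 apply, and*
$$
N(\varepsilon)\sim\sigma^2(1-\beta+\theta\beta)^2\times
\begin{cases}
\dfrac{\alpha^2}{4\varepsilon}\;r^{1-2\theta}\,d\log^2d,&\theta<1/2,\\[2mm]
\dfrac{d\log^2d}{2\operatorname{arsinh}(2\varepsilon/\alpha^2)},&\theta=1/2,\\[3mm]
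\dfrac{d\log d}{2\beta(2\theta-1)},&\theta>1/2.
\end{cases}
$$

For every $\beta$, the permitted exponents include an open interval containing $[1/2,1]$. For $\beta\le1/3$ they include all of $(0,1]$. We note the following consequences for this task, with the calculations for the last two in Appendix B.

- **Conventional LoRA** needs $\sim\sigma^2d\log d/(2\beta)$ examples. Its first-stage learning rate is $\sim\beta r/(\alpha\sigma^2d)$, so the collapse is repaired by a rate roughly proportional to the rank.
- **rsLoRA** needs $\Theta(d\log^2d)$ examples for every fixed $\alpha$.
- **The factor $r^{-1/4}$**, which Kalajdzievski (2023) tests as an example of instability, needs $\Theta(\sqrt r\,d\log^2d)$ examples when $\beta<1/2$. Lowering the learning rate does not remove this cost.
- **The best scaling factor** allowed by (1) is, to first order, $\gamma_r=1/d$, regardless of the rank. It needs $\sim\sigma^2d\log(d/\sqrt r)$ examples. With this factor, increasing the rank saves less than a factor of two.
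- **Initialization and unequal learning rates** act through one effective factor. If $A_0$ has entry variance $\sigma_A$ and the ratio $\eta_B/\eta_A$ is constant in time, the theorem applies to $\gamma_r\sigma_Ad\sqrt{\eta_B/\eta_A}$.

## 5 Conclusion

We determined the sample cost of the LoRA scaling factor for one-pass SGD on a noisy rank-one linear task, in the range (1) and optimized over admissible schedules before divergence. The exponent $1/2$ keeps a meaning after the learning rate is tuned: it is the boundary beyond which the cost grows polynomially with the rank. Moving from that boundary to a larger exponent saves a factor of order $\log d$, and no scaling factor in our range saves more.

The theorem does not cover Adam, weight decay, repeated passes or targets of high rank, so it does not contradict the language model experiments that favor rsLoRA. It would be interesting to find the corresponding threshold for Adam, and to decide whether the last condition in (1) and the restrictions of Definition 3.1 can be removed.

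## A Proof of Theorem 3.2

### A.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $s_j(\cdot)$ for singular values. A subscript $+$ denotes the next step, and $\mathbb E_n$ is expectation given the past. "Whp" means with probability $1-o(1)$, uniformly over admissible schedules.

Constants in $\lesssim$ and $O(\cdot)$ may depend on $\sigma,c,\varepsilon,\delta$. The symbol $\lessapprox$ also hides a fixed absolute power of $K\log d$. We choose $c_0$ so small that all such hidden factors are eventually at most $d^{c/100}$.

Let $\gamma=\gamma_r$, $h_n=\gamma\eta_n$, and
$$
P=\sqrt\gamma B,\quad Q=\sqrt\gamma A^T,\quad W=PQ^T,\quad S=P^TP,\quad T=Q^TQ,\quad F=uv^T-W .
$$
Let $Z$ be $P$ stacked on $Q$. With $e=Fx+\sigma\xi$, an SGD step is
$$
P_+=P+h\,ex^TQ,\qquad Q_+=Q+h\,xe^TP.\tag{3}
$$
Put $\bar d=d-1$ and
$$
\nu_n=\sigma^2\bar dh_n^2,\quad V_n=\sum_{k<n}\nu_k,\quad t_n=\sum_{k<n}h_k,\quad L=\log\frac d{\gamma r},\quad \Gamma=\max(1,\gamma^2r).
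$$
Admissibility gives $\nu_n\lessapprox1/d$. Define $V(\varepsilon)$ by $\frac12\gamma^2r\sinh 2V(\varepsilon)=\varepsilon$, and let $V_*=V(1)$. From (1) and the bounds $\max(1+s,2s)\le e^{\operatorname{arsinh}s}\le1+2s$, we get
$$
L\asymp\log d,\qquad \frac{\Gamma^2r}d\le d^{-c},\qquad \gamma^2re^{2V_*}\asymp\Gamma,\qquad 1\lesssim\Gamma V(\varepsilon)\le\Gamma V_*\lesssim L.\tag{4}
$$

By rotation invariance, take $u$ and $v$ to be the first coordinate vector. A prime removes the first coordinate of a vector or the first row of a matrix. Let
$$
p=P^Tu,\qquad q=Q^Tv,\qquad z=|p|^2+|q|^2,\qquad g=p\cdot q .
$$
Since $1\ll r\ll d$, whp all eigenvalues of $H=Q_0'^TQ_0'$ are $(1+o(1))\gamma$, and $z_0=|q_0|^2=(1+o(1))e^{-L}$. We condition on such an initialization.

We repeatedly use the following form of Ville's inequality. Suppose that $U_n\ge0$ is adapted and that, before a stopping time $\tau$,
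$$
\mathbb E_nU_{n+1}\le e^{a_n}U_n+b_n
$$
with adapted $a_n,b_n\ge0$. Put $J_n=\sum_{k<n}a_k$. If $U_0+\sum_{k<\tau}e^{-J_k}b_k\le b_*$ for a constant $b_*$, then
$$
\Pr\Big(\sup_{n\le\tau}e^{-J_n}U_n\ge sb_*\Big)\le1/s.\tag{5}
$$
Indeed, $e^{-J_n}U_n+b_*-U_0-\sum_{k<n}e^{-J_k}b_k$, stopped at $\tau$, is a nonnegative supermartingale starting at $b_*$.

### A.2 Training on Noise Alone

Define $(d-1)\times r$ matrices by $\tilde P_0=0$, $\tilde Q_0=Q_0'$ and
$$
\tilde P_+=\tilde P+h\sigma\,\xi'x'^T\tilde Q,\qquad \tilde Q_+=\tilde Q+h\sigma\,x'\xi'^T\tilde P,
$$
using the examples and step sizes of the true run. Define $\tilde W,\tilde S,\tilde T,\tilde Z$ accordingly, and let $\zeta=\|\tilde Z\|$.

**Lemma A.1.** *Whp, uniformly over all $n$ with $V_n\le V_*$:*

1. $|\tilde Z_n|^2\le L\gamma re^{V_n}$;
2. $\zeta_n^2\le d^{-c/3}e^{V_n-V_*}$;
3. $|\tilde W_n|^2=\frac12\gamma^2r\sinh2V_n+o(1)$;
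4. $\sum_js_j(\tilde W_n)^4\le d^{-c/2}/\Gamma$.

*Proof.* With $a=\tilde Q^Tx'$ and $b=\sigma\tilde P^T\xi'$,
$$
\begin{aligned}
\tilde S_+&=\tilde S+h(ab^T+ba^T)+h^2\sigma^2|\xi'|^2aa^T,\\
\tilde T_+&=\tilde T+h(ab^T+ba^T)+h^2|x'|^2bb^T.
\end{aligned}
$$
Thus $M^\pm=\tilde T\pm\tilde S$ satisfy $M^\pm_{n+1}=(1\pm\nu_n)M_n^\pm+I_n^\pm$, where the $I_n^\pm$ are martingale differences. Gaussian moment bounds give
$$
\mathbb E_n|I_n^\pm|^2\lesssim(h_n^2+\nu_n^2)|\tilde Z_n|^4\lessapprox\frac{\nu_n}d|\tilde Z_n|^4 .
$$
Since $\operatorname{tr}M^+=|\tilde Z|^2$, claim 1 follows from (5).

Let $\pi_n^\pm=\prod_{k<n}(1\pm\nu_k)$. In the range considered, $|\pi_n^\pm e^{\mp V_n}-1|\lesssim\sum_{k<n}\nu_k^2\lessapprox1/d$. Stop the martingales $\sum_kI_k^\pm/\pi_{k+1}^+$ when claim 1 fails or when the next step would take $V$ above $V_*$. By (4), their second moments are
$$
\lessapprox V_*(\gamma r)^2/d\lessapprox(r/d)e^{-2V_*}.
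$$
Doob's inequality shows that whp all their partial sums have norm $\lessapprox\sqrt{r/d}\,e^{-V_*}$. Now
$$
M_n^\pm-\pi_n^\pm H=\sum_{k<n}\frac{\pi_n^\pm\pi_{k+1}^+}{\pi_{k+1}^\pm}\cdot\frac{I_k^\pm}{\pi_{k+1}^+},
$$
and the weights are nondecreasing in $k$ and at most $\pi_n^+$. Sum by parts, and then replace $\pi_n^\pm$ by $e^{\pm V_n}$, using $|H|e^{V_*}\asymp\sqrt\Gamma$. This gives
$$
|\tilde S_n-\sinh(V_n)H|+|\tilde T_n-\cosh(V_n)H|\lessapprox\sqrt{r/d}\;e^{V_n-V_*}.\tag{6}
$$

Claim 2 follows because $\gamma e^{V_*}\asymp\sqrt{\Gamma/r}\le d^{-c/2}$. For claim 3, (6) shows that $|\tilde W|^2=\operatorname{tr}\tilde S\tilde T$ differs from $\sinh(V_n)\cosh(V_n)|H|^2$ by $\lessapprox\sqrt{\Gamma r/d}$, which is $o(1)$.

Finally, $\gamma^2r\sinh V_n\cosh V_n\le1$ implies $\gamma^2r\sinh^2V_n\le1/\Gamma$. So $|\tilde S|^2\lesssim1/\Gamma$ by (4) and (6). Claim 4 follows from claim 2 and $\sum_js_j(\tilde W)^4=\operatorname{tr}\big[(\tilde S\tilde T)^2\big]\le\|\tilde T\|^2|\tilde S|^2$. ∎

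From now on, every stopping time also stops when claim 1 or 2 fails or when $|\tilde W|>2$, except in Section A.4. Whp this has no effect while $V_n\le V_*$.

### A.3 The Initial Plateau

Let $X=P'-\tilde P$, $Y=Q'-\tilde Q$ and $\chi=|X|^2+|Y|^2$. Padding $\tilde W$ with a zero row and column, we have
$$
\|Z\|^2\lesssim\zeta^2+z+\chi,\qquad |W-\tilde W|\le2\zeta\sqrt{z+\chi}+z+\chi.\tag{7}
$$

**Lemma A.2.** *At a step with $z\le5$, $\chi\le L^{-1/2}$, $\zeta\le1$ and $|\tilde W|\le2$,*
$$
\mathbb E_nz_+\le(1+2h)z+Ch^2(|\tilde Z|^2+\chi+z),\tag{8}
$$
$$
\mathbb E_n\chi_+\le\Big(1+\nu+\frac{C(\nu+h)}L\Big)\chi+C\nu z+C(\nu+Lh)\zeta^2.\tag{9}
$$

*Proof.* By (7), $\|Z\|$ and $|F|$ are $O(1)$. From (3),
$$
\begin{aligned}
p_+&=p+h(q-Tp)+\mathsf m_p=p+h(1-g)q-hQ'^TQ'p+\mathsf m_p,\\
q_+&=q+h(p-Sq)+\mathsf m_q=q+h(1-g)p-hP'^TP'q+\mathsf m_q,
\end{aligned}\tag{10}
$$
where $\mathsf m_p,\mathsf m_q$ are martingale differences. The full increments are $he_1Q^Tx$ and $hx_1P^Te$, where $e_1,x_1$ denote first coordinates. Their second moments are $O(h^2|Z|^2)$, and their components along any fixed unit vector have second moments $O(h^2\|Z\|^2)$. Since $S,T\succeq0$ and $2g\le z$, this proves (8).

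For (9), put $a=Q^Tx$. Subtracting the two processes gives
$$
\begin{aligned}
X_+&=X+h\sigma\,\xi'(x_1q+Y^Tx')^T-hP'aa^T,\\
Y_+&=Y+h\sigma\,x'(\xi_1p+X^T\xi')^T+h\,x'(P^TFx)^T.
\end{aligned}
$$
Terms odd in $\xi$ have mean zero, so
$$
\mathbb E_n\chi_+=\chi+\nu(\chi+z)-2h\big(\langle X,P'T\rangle+\langle Y,Q'S\rangle\big)+h^2\,\mathbb E_n\big(|P'a|^2|a|^2+|x'|^2|P^TFx|^2\big).
$$
We have $\langle X,XT\rangle\ge0$ and $|\tilde PT|\le|\tilde W|\zeta+\zeta|T-\tilde T|\lesssim\zeta$. The same holds for $Y$ and $\tilde QS$. The third term is therefore at most $Ch\zeta\sqrt\chi\le h\chi/L+C'Lh\zeta^2$.

The last term is $\lesssim h^2(|W|^2|Q|^2+d|P^TF|^2)$. Here $|Q|^2\lesssim r\zeta^2+\chi+z$, and
$$
|P^TF|\le|p|+(|p|+|X|)\|W\|+\zeta|W|.
$$
Since $\|W\|\lesssim\zeta^2+z+\chi$, we get $|P^TF|^2\lesssim z+\chi^3+\zeta^2$. Using $\chi^3\le\chi/L$ and $h^2d\asymp\nu$ gives (9). ∎

Let $\ell=L-8\log L$. Given a deterministic $\bar V\in(0,V_*]$ with $\gamma re^{\bar V}\ge L^2$, define
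$$
\lambda=\max\Big(1,\frac\ell{2\bar V}\Big),\qquad n_1=\big\lfloor\sigma^2\bar d\,\lambda(\ell-\lambda\bar V)\big\rfloor.\tag{11}
$$

**Lemma A.3.** *Whp, for all $n\le n_1$ with $V_n\le\bar V$,*
$$
z_n\le L^3\exp\Big(-L+\lambda V_n+\frac n{\lambda\sigma^2\bar d}\Big)\le L^{-5}e^{V_n-\bar V},\qquad \chi_n\le L^{-3}e^{V_n-\bar V}.
$$

*Proof.* The second inequality for $z_n$ follows from (11) and $\lambda\ge1$. In the stated range, Cauchy–Schwarz gives $t_n^2\le nV_n/(\sigma^2\bar d)\le\ell^2/4$. Stop at the end of the range or at the first failure of a claimed bound. Lemma A.2 applies before this time.

By the arithmetic–geometric mean inequality,
$$
2h_n\le\lambda\nu_n+\frac1{\lambda\sigma^2\bar d}.
$$
Apply (5) to (8), with $a_n$ equal to this right side plus $Ch_n^2$. Note that $\sum h_n^2=o(1)$. By Lemma A.1 and $\chi_n\le\gamma re^{V_n}$, the additive term is $b_n\lesssim\nu_nLe^{V_n-L}$. Since $\lambda\ge1$ and $\bar V\lesssim L$, we may take $b_*=O(L^2e^{-L})$. The bound on $z$ thus fails at or before the stopping time with probability $O(1/L)$.

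Next apply (5) to (9). Here $J_n=V_n+O(1)$, and we may take
$$
b_*\lesssim L^{-4}e^{-\bar V}+L^2d^{-c/3}e^{-V_*}\lesssim L^{-4}e^{-\bar V}.
$$
So the bound on $\chi$ also fails with probability $O(1/L)$. ∎

For a fixed $\varepsilon_0\in(0,1)$, we will use either $\bar V=V(\varepsilon_0)$ or, when $\gamma\ge1/d$, $\bar V=\min(V(\varepsilon_0),\ell/2)$. Both are permitted, because $\gamma re^{V(\varepsilon_0)}\ge2\sqrt{\varepsilon_0r}$ and $\gamma re^{\ell/2}=L^{-4}\sqrt{d\gamma r}$. For both choices,
$$
n_1=(1+o(1))N(\varepsilon_0)\lessapprox d\Gamma.\tag{12}
$$
To check this, suppose first that $\gamma\ge1/d$. Then $2V(\varepsilon_0)\le L+2$, and (11) gives $n_1\sim\sigma^2dL^2/(4V(\varepsilon_0))=N(\varepsilon_0)$. If $\gamma<1/d$, then $V(\varepsilon_0)=\log\frac1{\gamma\sqrt r}+O(1)>\ell/2$. Hence $\lambda=1$ and $n_1\sim\sigma^2d\log(d/\sqrt r)\sim N(\varepsilon_0)$. The last bound in (12) follows from (4).

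Concavity of $\operatorname{arsinh}$ also shows that $N(\varepsilon_0)/N(\varepsilon)$ lies between $1$ and $\varepsilon/\varepsilon_0$.

### A.4 Absorbed Noise Cannot Be Annealed Away

Set $\kappa=d^{-c/10}/\Gamma$. By (4),
$$
r/d\le d^{-c/2}\kappa^2.\tag{13}
$$
We measure the part of the adapter that is spread over many directions by
$$
f(W)=\sum_j\phi(s_j(W))=\kappa d-\kappa^2\operatorname{tr}(W^TW+\kappa I)^{-1},\qquad\phi(s)=\frac{\kappa s^2}{\kappa+s^2}.
$$
This function has the following properties.

- By Eckart–Young, $\mathcal E\ge\sum_{j\ge2}s_j(W)^2\ge f(W)-\kappa$.
- By interlacing, a rank-two update changes $f$ by at most $2\kappa$.
- Multiplying $W$ by an orthogonal projection cannot increase $f$.
- Since $\sqrt\phi$ is $1$-Lipschitz, so is $\sqrt f$ in the Frobenius norm, by Mirsky's inequality.
- Since $\phi'$ is odd and $2$-Lipschitz, $\nabla f$ is $2$-Lipschitz. This is the bound $|\psi(M_1)-\psi(M_2)|\le\operatorname{Lip}(\psi)|M_1-M_2|$ for symmetric matrices, applied to symmetric dilations.
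- Since $\phi'^2\le4\phi$, we have $|\nabla f|^2\le4f$.

**Lemma A.4.** *Fix $0<\varepsilon_1<\varepsilon_2<1$, let $n_1\lessapprox d\Gamma$, and let $\tau$ be a stopping time. The probability that $f(W_\tau)\ge\varepsilon_2$, and that $f(W_n)\le\varepsilon_1$ at some $n\in[\tau,n_1]$ by which the run has not diverged, is $o(1)$.*

*Proof.* Consider a step with $\|P\|^2,\|Q\|^2\le K$ and $f(W)\le1$. By (3),
$$
W_+=W+ea^T+bx^T+\omega\,ex^T,\qquad a=hQQ^Tx,\quad b=hPP^Te,\quad\omega=h^2e^TWx .
$$
Put
$$
R=(W^TW+\kappa I)^{-1},\qquad\bar R=(WW^T+\kappa I)^{-1},
$$
so that $\nabla f=2\kappa^2WR^2=2\kappa^2\bar R^2W$. Define
$$
\mu^2=h^2(|S|^2+|T|^2),\qquad G=\kappa^2h^2\big(|RQQ^T|^2+|\bar RPP^T|^2\big).
$$
Then $h|W|\le\mu\lessapprox\sqrt r/d$. Since $R,\bar R\succeq(K^2+\kappa)^{-1}I$, (13) gives
$$
r\mu^2\lessapprox rG/\kappa^2\le d^{-c/2}\,dG.\tag{14}
$$

*Step 1: a lower bound on the change in $f$.* Let $\Pi_1$ project onto the span of $u$ and the columns of $P$. Let $\Pi_2$ project onto the span of the columns of $Q$. Write $e=e_\parallel+e_\perp$ with $e_\parallel=\Pi_1e$, and $x=x_\parallel+x_\perp$ with $x_\parallel=\Pi_2x$. Note that $e_\perp=\sigma(I-\Pi_1)\xi$.

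By Gaussian concentration, outside an event of probability smaller than every power of $1/d$,
$$
|e_\parallel|,|x_\parallel|\lessapprox\sqrt r,\qquad|e_\perp|^2,|x_\perp|^2\asymp d,\qquad|a|,|b|\lessapprox\mu,\qquad|Wx|\lessapprox|W| .
$$
Call this the good event, and work on it for the rest of this step. Then $|\omega|\lessapprox h\sqrt r\mu$. The matrix $W_1=\Pi_1W_+\Pi_2$ satisfies
$$
W_1-W=e_\parallel a^T+bx_\parallel^T+\omega e_\parallel x_\parallel^T,\qquad|W_1-W|\lessapprox\sqrt r\mu\lessapprox r/d .
$$
We have $\nabla f=\Pi_1(\nabla f)\Pi_2$ and $|(\nabla f)x|\le2|Wx|$. Hence $|\omega\,e^T(\nabla f)x|\lessapprox r\mu^2$. Smoothness of $f$ now gives
$$
f(W_1)\ge f(W)+\Lambda-\mathrm{err},\qquad\Lambda=\langle\nabla f,\;ea^T+bx^T\rangle .
$$
Here and below, $\mathrm{err}$ denotes a nonnegative quantity $\lessapprox r\mu^2$ determined by the past.

With $\bar a=a+\omega x_\parallel$ we have $W_+\Pi_2=W_1+e_\perp\bar a^T$. Its Gram matrix is $W_1^TW_1+|e_\perp|^2\bar a\bar a^T$. Writing $R_1=(W_1^TW_1+\kappa I)^{-1}$, the Sherman–Morrison formula gives
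$$
f(W_+)\ge f(W_+\Pi_2)=f(W_1)+\frac{\kappa^2|e_\perp|^2|R_1\bar a|^2}{1+|e_\perp|^2\,\bar a^TR_1\bar a}.
$$
The denominator is $1+o(1)$, because $d|\bar a|^2/\kappa\lessapprox r/(d\kappa)$. Also $\|RR_1^{-1}-I\|\lessapprox r/(d\kappa)$, so $|R\bar a|\le2|R_1\bar a|$. Finally, $d\kappa^2|R(\bar a-a)|^2\le d|\omega x_\parallel|^2\lessapprox r\mu^2$. For a constant $c_1>0$, the fraction is therefore at least $2c_1d\kappa^2|Ra|^2-\mathrm{err}$.

The same argument applies to $\Pi_1W_+=W_1+(b+\omega e_\parallel)x_\perp^T$. Averaging the two bounds, we obtain
$$
f(W_+)-f(W)\ge D:=\Lambda+c_1d\kappa^2\big(|Ra|^2+|\bar Rb|^2\big)-\mathrm{err},\qquad|D|\lessapprox\sqrt r\mu.\tag{15}
$$
The size bound uses $|\nabla f|\le2$ and $d\mu\lessapprox\sqrt r$.

*Step 2: the mean of $D$.* The covariance of $e$ is at least $\sigma^2I$, so the middle term of $D$ has mean $\gtrsim dG$. Also
$$
\mathbb E_n\Lambda=h\langle\nabla f,\;FQQ^T+PP^TF\rangle .
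$$
By Cauchy–Schwarz,
$$
h|\langle\nabla f,FQQ^T\rangle|\le2\,\kappa|RW^TF|\cdot\kappa h|RQQ^T|,
$$
and
$$
\kappa|RW^TF|\le\kappa|RW^TW|+\kappa\|RW^T\|\le\sqrt{\kappa f(W)}+\tfrac12\sqrt\kappa .
$$
The other half of $\mathbb E_n\Lambda$ is symmetric. Using (14), for a constant $c_2>0$,
$$
\mathbb E_nD\ge c_2\,dG-C\sqrt{\kappa G}.\tag{16}
$$
The right side is at least $-C'\kappa/d$, whatever the value of $G$.

*Step 3: a maximal inequality.* On the good event, $L^2|D|\le1$, so $e^{-L^2D}\le1-L^2D+L^4D^2$. By (14) and (15), the quadratic term is at most $\frac12c_2L^2dG$.

On the bad event, $e^{-L^2(f(W_+)-f(W))}\le e^{2L^2\kappa}\le2$, because the update has rank at most two. The second moment of $D$ is polynomially bounded, so restricting its mean to the good event changes it by $O(d^{-10})$. Therefore
$$
\mathbb E_ne^{-L^2(f(W_+)-f(W))}\le1-L^2\Big(\frac{c_2}2dG-C\sqrt{\kappa G}\Big)+d^{-9}\le1+\frac{C'L^2\kappa}d .
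$$
If instead $f(W)>1$, then $e^{-L^2f(W_+)}\le2e^{-L^2}$.

Condition on the past at time $\tau$, and suppose $f(W_\tau)\ge\varepsilon_2$. Apply (5) to $U_n=e^{-L^2f(W_n)}$ from time $\tau$ until $n_1$ or divergence. We have $n_1L^2\kappa/d\lessapprox d^{-c/10}$, so $J_n=o(1)$. We may take $b_*=(2n_1+1)e^{-L^2\varepsilon_2}$. The probability in question is $O\big(n_1e^{-L^2(\varepsilon_2-\varepsilon_1)}\big)=o(1)$. ∎

### A.5 The Lower Bound

Choose $\varepsilon<\varepsilon_1<\varepsilon_2<\varepsilon_0<1$ with $\varepsilon/\varepsilon_0>1-\delta$, and take $\bar V=V(\varepsilon_0)$. By (12), $n_1\ge(1-\delta)N(\varepsilon)$ for large $d$. Let
$$
\tau=\min\big(n_1,\;\inf\{n:V_{n+1}>\bar V\}\big).
$$
This is a stopping time, because $h_n$ is chosen before example $n$ is drawn. By Lemma A.3, whp every $n\le\tau$ has
$$
\mathcal E_n\ge(1-g_n)^2=1-o(1)>\varepsilon .
$$

Suppose that $\tau<n_1$. Then $0\le\bar V-V_\tau\lessapprox1/d$. The derivative of $\frac12\gamma^2r\sinh2V$ is $O(\Gamma)$ on $[0,V_*]$, so Lemma A.1 gives $|\tilde W_\tau|^2=\varepsilon_0+o(1)$. Since $\phi(s)\ge s^2-s^4/\kappa$, claim 4 of that lemma gives $f(\tilde W_\tau)\ge\varepsilon_0-o(1)$.

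By (7) and Lemma A.3, $|W_\tau-\tilde W_\tau|=o(1)$. As $\sqrt f$ is $1$-Lipschitz, $f(W_\tau)\ge\varepsilon_2$. Lemma A.4 now shows that whp $\mathcal E_n\ge\varepsilon_1-\kappa>\varepsilon$ at every $n\in[\tau,n_1]$ by which the run has not diverged. This proves part (a). ∎

### A.6 The Upper Bound

Let $\gamma\ge1/d$. Choose $\varepsilon_0<\varepsilon$ with $\varepsilon/\varepsilon_0<1+\delta$, and take $\bar V=\min(V(\varepsilon_0),\ell/2)$. Then $\lambda=\ell/(2\bar V)$. The schedule uses
$$
h^{(1)}=\frac1{\lambda\sigma^2\bar d}\quad\text{for }n_1=\Big\lfloor\frac\ell{2h^{(1)}}\Big\rfloor\text{ steps},
$$
followed by
$$
h^{(2)}=\min\Big(h^{(1)},\frac{L^{-3/4}}d\Big)\quad\text{for }n_2=\Big\lceil\frac{20\log L}{h^{(2)}}\Big\rceil\text{ steps}.
$$
Both step sizes are $O(1/d)$, so the schedule is admissible. Since $n_1\gtrsim dL$, we have $n_2=o(n_1)$. By (12), $n_1+n_2\le(1+\delta)N(\varepsilon)$ for large $d$.

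In the first stage, $V_n=t_n/\lambda\le\bar V$. The second stage increases $V$ by
$$
O\big(\min(\bar V/L,\,L^{-3/4})\log L\big)=o(\min(1,\bar V)).\tag{17}
$$
Hence $\frac12\gamma^2r\sinh2V_n\le\varepsilon_0+o(1)$ throughout, and Lemma A.1 applies to the whole run.

Stop if $z>5$ or $\chi>L^{-1/2}$. Until then, the martingale differences in (10) have total variance $\lesssim\sum h_n^2(r\zeta_n^2+1)\lesssim Lr/d$. By Doob's inequality, whp their partial sums have norm at most $d^{-c/3}$.

*First stage.* Lemma A.3 gives $z_n\le L^3e^{2t_n-L}\le L^{-5}$ and $\chi_n\le L^{-3}$. In the variance calculation below we also stop if a bound of that lemma fails. By (10), the vectors $w^\pm=q\pm p$ satisfy
$$
w^\pm_{n+1}=(1\pm h)w_n^\pm+O\big(hL^{-3}\sqrt{z_n}\big)+\mathsf m_q\pm\mathsf m_p .
$$
Project the equation for $w^+$ onto $q_0/|q_0|$, divide by $(1+h)^{n+1}\sim e^{t_{n+1}}$, and sum. The initial term is $(1+o(1))e^{-L/2}$. The drift errors total $O(L\cdot L^{-3}\cdot L^{3/2})e^{-L/2}=o(e^{-L/2})$.

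By (7), $\|Z_n\|^2\lesssim e^{V_n-\bar V}\le e^{t_n}\gamma r/L^2$. The martingale term therefore has variance
$$
\lesssim\sum_nh^2e^{-t_n}\gamma r/L^2\lesssim e^{-L}/L^2 .
$$
Thus whp $|w^+_{n_1}|\ge(1-o(1))e^{(\ell-L)/2}=(1-o(1))L^{-4}$.

The recursion for $w^-$ is contracting. Summing its martingale term by parts gives $|w^-_{n_1}|=O(L^{-5})$. Since $4g=|w^+|^2-|w^-|^2$, the first stage ends with
$$
L^{-8}/5\le g\le L^{-5},\qquad|q-p|=O(L^{-5}),\qquad\chi\le L^{-3}.
$$

*Second stage.* Put $\rho=L^{-1/2}$. Apply (5) to (9) from time $n_1$. By (17), we may take $b_*=O(L^{-3/4}\log L)=o(\rho)$. So whp $\chi\le\rho$ up to and including the stopping time.

Subtract from $p,q$ the martingale sums accumulated since time $n_1$, and call the results $\hat p,\hat q$. They differ from $p,q$ by $O(d^{-c/3})$. Define $\hat g,\hat z$ accordingly, and note that $\hat z=2\hat g+|\hat q-\hat p|^2$. Consider the region
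$$
L^{-8}/5\le\hat g\le3/2,\qquad|\hat q-\hat p|\le1 .
$$
In this region $\hat z\le4$, so the process has not stopped. Also $d^{-c/3}\le\rho\sqrt{\hat z}$. Thus (10) becomes
$$
\hat p_+=\hat p+h(1-\hat g)\hat q+O(h\rho\sqrt{\hat z}),\qquad\hat q_+=\hat q+h(1-\hat g)\hat p+O(h\rho\sqrt{\hat z}).
$$
For a constant $C_1$, it follows that
$$
\hat g_+=\hat g+h\hat z(1-\hat g+\vartheta)\quad\text{with }|\vartheta|\le C_1\rho,\qquad|\hat q_+-\hat p_+|\le\big(1-h(1-\hat g)\big)|\hat q-\hat p|+O(h\rho).
$$
In particular, $\hat g_+$ is a convex combination of $\hat g$ and a point of $[1-C_1\rho,1+C_1\rho]$. By induction, $\hat g$ stays between its initial value and $1+C_1\rho$, and $|\hat q-\hat p|=O(\rho\log L)$. The process therefore remains in the region.

While $\hat g\le1/2$, it grows by a factor of at least $1+0.9h$ per step. It thus reaches $1/2$ within $10\log L/h$ steps. Afterwards $\hat z\ge1$, and the positive part of $1-C_1\rho-\hat g$ is multiplied by at most $1-h$ per step. At the end of the stage, $g=1+o(1)$.

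At that time $\|P'\|,\|Q'\|=o(1)$ and $|P'Q'^T-\tilde W|\le2\zeta\sqrt\chi+\chi=o(1)$. Hence
$$
\mathcal E=(1-g)^2+|Q'p|^2+|P'q|^2+|P'Q'^T|^2\le\varepsilon_0+o(1)<\varepsilon .
$$
By (7), $\|Z\|=O(1)$ throughout, so the run has not diverged. This proves part (b). ∎

## B Additional Calculations

### B.1 Power Laws and the Best Scaling Factor

In Corollary 4.1, condition (1) holds for a small enough $c$, and $\gamma_r\ge1/d$ for large $d$. We have $L\sim(1-\beta+\theta\beta)\log d$ and $\gamma_r^2r=\alpha^2r^{1-2\theta}$. The three cases follow from $\operatorname{arsinh}s\sim s$ as $s\to0$ and $\operatorname{arsinh}s\sim\log s$ as $s\to\infty$.

To minimize (2) over the scaling factor, first note that $\bar\gamma\sqrt r>1$ gives $N(\varepsilon)\gtrsim d\log^2d$. Otherwise put $s=\log\frac1{\bar\gamma\sqrt r}\ge0$ and $L_0=\log(d/\sqrt r)$. Then
$$
N(\varepsilon)\ge\frac{\sigma^2d\,(L_0+s)^2}{4(s+1)}\ge\sigma^2d\,(L_0-1).
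$$
At $\gamma_r=1/d$ we have $s=L_0$, and $N(\varepsilon)\sim\sigma^2dL_0$.

### B.2 Scaling the Initialization or the Two Learning Rates

We use the standard rescaling symmetry of SGD (Yang & Hu, 2021). Suppose that $A_0$ has iid Gaussian entries of variance $\sigma_A$, and that $\eta_B/\eta_A$ is constant in time. Write $A=a\hat A$ and $B=b\hat B$, where $a^2=\sigma_Ad$ and $b^2=a^2\eta_B/\eta_A$.

Then $\hat A_0$ has entry variance $1/d$, and $\hat A,\hat B$ follow SGD with the common learning rate $\eta_A/a^2$. Their scaling factor is
$$
\gamma_rab=\gamma_r\sigma_Ad\sqrt{\eta_B/\eta_A}.
$$
Theorem 3.2 applies whenever its hypotheses hold for these rescaled quantities.

For example, Kalajdzievski (2023) considers omitting the scaling factor and dividing $A_0$ by $\sqrt r$. The effective factor is then $1/r$. Under SGD, this is conventional LoRA with a different learning rate.
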